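# Robust tensor decomposition beyond the single-orientation rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust tensor decomposition (RTD) recovers a structured tensor from an observation with sparse outliers and dense noise. For a $K$-way tensor of side $d$ with tubal rank $r$ in every orientation, orientation invariant tubal nuclear norms give a squared error whose low-rank term is $\sigma^2rd^{K-1}$. One orientation alone gives the same rate. We show that the orientations can be combined. A polynomial-time estimator that is not told the ranks reduces the term to $\sigma^2(rd^{(K+1)/2}+dr^{K-1})$. If only the average ranks are at most $r$, it attains $\sigma^2(rd^{(K+1)/2}+(rd)^{K/2})$. Both bounds lower the exponent of $d$ for every $K\ge4$. We also determine the minimax risk of both classes for every order $K$, including the outlier terms and with no logarithmic gap. Finally, low-degree polynomial estimators cannot avoid the term $rd^{(K+1)/2}$, up to logarithms.

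**Keywords:** tensor recovery, t-SVD, estimation error, minimax rate

## 1 Introduction

Multi-way measurements often contain a few gross errors on top of small dense noise. RTD separates both from a low-rank signal. Error bounds for convex estimators are known for matrices [2], for low Tucker rank [3], and for low tubal rank [4, 5]. The tubal rank singles out one mode for the Fourier transform. Recent work on noisy or corrupted low-tubal-rank recovery, such as refs. [6, 7], also fixes one orientation.

Wang, Zhao, Jin, Li and Zhou [1] introduced tubal and average ranks in all $K$ orientations, together with an overlapped and a latent norm. For a cubical tensor with $D=d^K$ entries, tubal ranks $r$, entries bounded by $\alpha$, and $s$ outliers, their Theorems 3 and 4 bound the squared error by a multiple of

$$\sigma^2rd^{K-1}+s(\alpha^2+\sigma^2\log D).\tag{1}$$

The first term counts the parameters left free by one orientation. Thus eq. (1) gains nothing from the other $K-1$ constraints. This paper makes three contributions.

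(1) We give a polynomial-time estimator whose bound is never worse in order than these two bounds. For fixed $r$, its low-rank term is smaller by a factor $d^{(K-3)/2}$. The gain holds even if only the average ranks are small.

(2) We determine the minimax risk under both rank assumptions, up to constants depending on $K$, provided $\alpha$ is not very small.

(3) We prove a lower bound for low-degree polynomial estimators that accounts for the gap between these two rates.

**Table 1** Low-rank term of the squared error, divided by $\sigma^2$

| | Tubal ranks $\le r$ | Average ranks $\le r$ |
|---|---|---|
| Ref. [1] | $rd^{K-1}$ | not covered |
| Polynomial time (Theorem 1) | $rd^{(K+1)/2}+dr^{K-1}$ | $rd^{(K+1)/2}+(rd)^{K/2}$ |
| Minimax (Theorems 2 and 3) | $dr^{K-1}+dr\log d$ | $rd^2+(rd)^{K/2}$ |

Sect. 2 fixes notation, and Sect. 3 proves the structural lemmas. The estimators are defined in Sect. 4. Their accuracy is stated in Sect. 5 and their cost in Sect. 6. Sect. 7 concludes, and the Appendix proves the theorems.

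## 2 Notations and preliminaries

**Notations.** Tensors have size $d_1\times\cdots\times d_K$ with $K\ge3$ and $d_k\ge2$. Modes are numbered cyclically. Put $D=\prod_kd_k$ and $d_{\backslash k}=D/(d_kd_{k+1})$. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $K$. We write $\mathfrak F$ for the unitary discrete Fourier transform along all modes. The Frobenius norm of a linear operator is that of its matrix.

### 2.1 Orientation invariant ranks

For $j\in[d_{k+1}]$, the *slice* $\mathbf T^{k,j}$ of a tensor $\mathcal T$ is the $d_k\times d_{\backslash k}$ matrix of the entries $\mathcal T(x)$ with $x_{k+1}=j$. Its rows are indexed by $x_k$. In orientation $k$, the *tubal rank* and *average rank* of a real tensor $\mathcal L$ are the maximum and the mean over $j$ of $\operatorname{rank}(\mathfrak F\mathcal L)^{k,j}$.

These are the ranks of Definition 10 in ref. [1]. That definition transforms only mode $k+1$, but transforming the other modes multiplies each slice by invertible matrices.

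In the cubical case $d_1=\cdots=d_K=d$, and for $r\in[d]$, let $\mathbb L^{\rm t}(r)$ and $\mathbb L^{\rm a}(r)$ be the sets of real tensors whose $K$ tubal ranks, respectively average ranks, are at most $r$. Then $\mathbb L^{\rm t}(r)\subset\mathbb L^{\rm a}(r)$. Put

$$N^{\rm t}=dr^{K-1}+dr\log d,\qquad N^{\rm a}=rd^2+(rd)^{K/2}.$$

### 2.2 Hilbert functions and Gaussian suprema

For a subset $A$ of a complex vector space, let $h_A(n)$ be the dimension of the space of polynomials of degree at most $n$ restricted to $A$. It is monotone in $A$. If $\Phi$ is a polynomial map of degree at most $b$, the definition gives

$$h_{A\cup A'}\le h_A+h_{A'},\qquad h_{\Phi(A)}(n)\le h_A(bn),\qquad h_{A\times\mathbb C^q}(n)\le\binom{n+q}{q}h_A(n).\tag{2}$$

Throughout, $\mathcal G$ has i.i.d. $N(0,1)$ entries, and $\mathcal Z=\mathfrak F\Pi\mathcal G$ for a fixed coordinate projection $\Pi$. The next lemma uses the tensor-power moment method of refs. [8, 9]; see also ref. [10].

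**Lemma 1.** Fix a set $A$ of complex tensors and an integer $n\ge1$. With probability at least $1-e^{-n}$,

$$|\langle\mathcal X,\mathcal Z\rangle|^2\le2en\,h_A(n)^{1/n}\|\mathcal X\|_{\rm F}^2\quad\text{for all }\mathcal X\in A.$$

*Proof.* The function $\phi(z)=\sup_{\mathcal X\in A\setminus\{0\}}|\langle\mathcal X,z\rangle|^{2n}/\|\mathcal X\|_{\rm F}^{2n}$ is convex. Let $\mathcal G'$ be an independent copy of $\mathcal G$. Then $g=\mathfrak F(\mathcal G+\mathrm i\mathcal G')/\sqrt2$ is a standard complex Gaussian vector, and $\mathcal Z=\sqrt2\,\mathbb E[g\mid\Pi\mathcal G]$. Hence $\mathbb E\phi(\mathcal Z)\le2^n\mathbb E\phi(g)$.

Let $P$ be the orthogonal projector onto the span of $\{\mathcal X^{\otimes n}:\mathcal X\in A\}$. Its rank is at most $h_A(n)$, and $\phi(g)\le\|Pg^{\otimes n}\|_2^2$. By Wick's formula, $\mathbb E\,g^{\otimes n}(g^{\otimes n})^*$ is $n!$ times the projector onto symmetric tensors. Therefore $\mathbb E\phi(\mathcal Z)\le(2n)^nh_A(n)$, and Markov's inequality applies. ∎

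## 3 Joint effect of the orientations

### 3.1 A trace formula

A *$k$-slice operator* $B$ consists of $d_k\times d_k$ blocks $B(j)$ and acts by $(B\mathcal T)^{k,j}=B(j)\mathbf T^{k,j}$. Let $\mathscr B_k(r,m)$ be the set of such operators whose blocks have spectral norm at most 1 and rank at most $r$, with ranks summing to at most $m$.

**Lemma 2.** If $B_k\in\mathscr B_k(r_k,m_k)$ for all $k$, then

$$\|B_1\cdots B_K\|_{\rm F}^2\le V:=\min\Big\{\prod_km_k^{1/2},\ \min_l\,d_l\prod_{k\ne l}r_k\Big\}.\tag{3}$$

*Proof.* Each factor changes only its own coordinate. The $(x,y)$ entry of the product is therefore

$$B_1(x_2)_{x_1y_1}\cdots B_{K-1}(x_K)_{x_{K-1}y_{K-1}}\,B_K(y_1)_{x_Ky_K}.$$

Let $\Lambda_1(i,j)$ be the squared norm of column $i$ of $B_1(j)$. For $k\ge2$, let $\Lambda_k(i,j)$ be the squared norm of row $i$ of $B_k(j)$. Sum the squared moduli over $x_1,y_2,\dots,y_K$, and rename $y_1$ as $x_1$. This gives

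$$\|B_1\cdots B_K\|_{\rm F}^2=\sum_x\prod_k\Lambda_k(x_k,x_{k+1})=\operatorname{tr}(\Lambda_1\cdots\Lambda_K).$$

The entries of $\Lambda_k$ lie in $[0,1]$, and column $j$ sums to at most $\operatorname{rank}B_k(j)$. Thus $\|\Lambda_k\|_{\rm F}^2\le m_k$. The trace is at most $\prod_k\|\Lambda_k\|_{\rm F}$, which gives the first bound. For the second, replace the entries of $\Lambda_l$ by 1 and sum successively over $x_{l+1},x_{l+2},\dots,x_l$. ∎

### 3.2 A halving lemma

Specifying the column spaces of all slices separately takes about $rd^2$ parameters. Under a tubal rank bound these spaces depend on one another, and the next lemma exploits this. Fix an integer $r\ge1$. Let $\mathbb V(d_1,\dots,d_K)$ be the set of complex tensors all of whose slices have rank at most $r$.

**Lemma 3.** Suppose $d_1$ is even and $1\le d_k\le d$ for all $k$. Then $\mathbb V(d_1,\dots,d_K)$ is covered by the images of

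$$\mathbb V(d_1/2,d_2,\dots,d_K)\times\mathbb C^q,\qquad q\le Cdr^{K-1},$$

under at most $d^{Cdr}$ polynomial maps of degree at most $C$.

*Proof.* Fix $\mathcal T\in\mathbb V(d_1,\dots,d_K)$. For $2\le k\le K$, let $Q_k(j)\subset[d_k]$ index a row basis of $\mathbf T^{k,j}$. Let $Q_1(j)\subset[d_3]\times\cdots\times[d_K]$ index a column basis of $\mathbf T^{1,j}$. For $2\le l\le K$ we use two kinds of sequences.

- A *path below* $x_l\in[d_l]$ is $(p_2,\dots,p_l)$ with $p_l=x_l$ and $p_k\in Q_k(p_{k+1})$ for $2\le k<l$. There are at most $r^{l-2}$ of them.
- An *$l$-tail* of $i\in[d_1]$ is $z=(z_{l+1},\dots,z_K)$ with $z_k\in Q_k(z_{k+1})$, where $z_{K+1}:=i$. There are at most $r^{K-l}$ of them. The only $K$-tail is empty.

*Step 1: choice of the half.* Let $U_1(j,i)$ be the span of row $i$ of $\mathbf T^{1,j}$. For $2\le k<K$, let $U_k(j,i)$ be the span of the columns of $\mathbf T^{k,j}$ with $x_1=i$. For $I\subset[d_1]$ and $k<K$, put

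$$J_k(j)=\Big\{i:U_k(j,i)\not\subset\sum_{i'\in I}U_k(j,i')\Big\}.$$

Choose $I$ uniformly among sets of size $d_1/2$. The sampling argument of ref. [11] gives $\mathbb E|J_k(j)|\le r$. Indeed, the spaces $U_k(j,i)$ together span at most $r$ dimensions. So in any subfamily, at most $r$ members are not contained in the sum of the others. Applying this to $I\cup\{i\}$, the number of pairs $(I,i)$ with $i\in J_k(j)$ is at most $r\binom{d_1}{d_1/2+1}\le r\binom{d_1}{d_1/2}$.

Define $F_2(j)=\emptyset$ and

$$F_{l+1}(j)=J_l(j)\cup\bigcup_{p\in Q_l(j)}F_l(p),\qquad2\le l<K.$$

The sets $Q_k(j)$ do not depend on $I$, so $\mathbb E|F_l(j)|\le(l-2)r^{l-2}$. By Markov's inequality we can fix $I$ such that, for all $2\le l\le K$,

$$\sum_{k,j}|J_k(j)|\le Cdr,\qquad\sum_j\sum_{y\in Q_1(j)}|F_K(y_K)|\le Cdr^{K-1},\tag{4}$$

$$\sum_{x_l}\ \sum_{p\text{ below }x_l}|J_1(p_2)|\le Cdr^{l-1},\qquad\sum_{x_l}|F_l(x_l)|\le Cdr^{l-2}.\tag{5}$$

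The *pattern* of $\mathcal T$ consists of $I$, all $Q_k(j)$ and $J_k(j)$, and the $O(dr)$ row and column indices selected in Steps 2 and 3. It can be written with $O(dr)$ symbols from $[d]$ and separators. Hence there are at most $d^{Cdr}$ patterns.

We will declare $O(dr^{K-1})$ numbers to be parameters. Call a quantity *known* if it is given by a polynomial of degree $O(1)$ in the parameters and the entries with $x_1\in I$, where the polynomial depends only on the pattern. The entries with $x_1\in I$ form an element of $\mathbb V(d_1/2,d_2,\dots,d_K)$. It therefore suffices to make every entry of $\mathcal T$ known.

*Step 2: interpolation.* For $2\le k<K$, select columns of $\mathbf T^{k,j}$ with $x_1\in I$ that form a basis $\mathbf A$ of $\sum_{i'\in I}U_k(j,i')$. The rows of $\mathbf A$ indexed by $Q_k(j)$ form a matrix of full column rank. Declare the at most $r^2$ entries of a left inverse of this matrix to be parameters. Multiplying $\mathbf A$ by the left inverse gives a known matrix $W_k^j$ such that $u=W_k^j\,u|_{Q_k(j)}$ for all $u$ in the span of $\mathbf A$.

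Treat the rows of $\mathbf T^{1,j}$ in the same way. This uses $O(dr^2)$ parameters in total and yields two rules.

**(A)** If $i\notin J_1(j)$, every entry of $\mathcal T(i,j,\cdot)$ is a linear combination, with known coefficients, of the entries $\mathcal T(i,j,y)$ with $y\in Q_1(j)$.

**(B)** If $i\notin F_l(x_l)$, then

$$\mathcal T(i,x_2,\dots,x_K)=\sum_{p\text{ below }x_l}\ \prod_{k=2}^{l-1}W_k^{p_{k+1}}(x_k,p_k)\ \mathcal T(i,p_2,\dots,p_l,x_{l+1},\dots,x_K).$$

Rule (B) is trivial for $l=2$. For $l>2$, we may interpolate in mode $l-1$ because $i\notin J_{l-1}(x_l)$. Each resulting index $p_{l-1}$ has $i\notin F_{l-1}(p_{l-1})$, so induction applies.

*Step 3: entries with $i\notin J_1(x_2)$ and $i\notin F_K(x_K)$.* For fixed $x_1=i$, these form a submatrix $\mathbf M$ of $\mathbf T^{K,i}$. Its rank is at most $r$. Hence it has a skeleton decomposition $\mathbf M=\mathbf M_{:,R}\mathbf N\mathbf M_{R',:}$ with $|R|,|R'|\le r$.

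Declare the entries of $\mathbf N$ to be parameters. Each selected column has a fixed $x_2$, and becomes known by (A) once at most $r$ entries are declared parameters. Each selected row has a fixed $x_K$, and becomes known by (B) with $l=K$ once at most $r^{K-2}$ entries are declared parameters. So $\mathbf M$ is known. Summed over $i$, this uses $O(dr^{K-1})$ parameters.

*Step 4: entries with $i\notin J_1(x_2)$.* Declare $\mathcal T(i,j,y)$ a parameter whenever $y\in Q_1(j)$ and $i\in F_K(y_K)$. By eq. (4) there are $O(dr^{K-1})$ such entries. Every other entry required by (A) is known from Step 3. Hence all entries with $i\notin J_1(x_2)$ are known.

*Step 5: all entries.* We show by induction on $l=2,\dots,K$ that $\mathcal T(i,x_2,\dots,x_l,z)$ is known for all $i,x_2,\dots,x_l$ and every $l$-tail $z$ of $i$.

Suppose first that $i\notin F_l(x_l)$, as is always the case for $l=2$. Rule (B) reduces the claim to the entries $\mathcal T(i,p_2,\dots,p_l,z)$ with $p$ below $x_l$. Those with $i\notin J_1(p_2)$ are known by Step 4. By eq. (5), the others number at most $Cdr^{l-1}r^{K-l}$ in total. Declare them parameters.

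Suppose next that $i\in F_l(x_l)$, so $l\ge3$. Row $x_l$ of $\mathbf T^{l,z_{l+1}}$ is a combination of the rows in $Q_l(z_{l+1})$. Declare its coefficients parameters, for each such triple $(x_l,i,z)$. By eq. (5) this uses at most $Cdr^{l-2}\cdot r^{K-l}\cdot r$ parameters. The entry is now a known combination of the entries $\mathcal T(i,x_2,\dots,x_{l-1},p,z)$ with $p\in Q_l(z_{l+1})$. Each $(p,z)$ is an $(l-1)$-tail of $i$, so these are known by induction.

The case $l=K$ covers every entry. There were $O(K)$ rounds of substitution, so the degrees are bounded in terms of $K$. ∎

**Lemma 4.** For $d\ge2$ and every integer $n\ge N^{\rm t}$, we have $h_{\mathbb V(d,\dots,d)}(n)\le e^{Cn}$.

*Proof.* Let $h_t$ be the Hilbert function for side $2^t$. The definition of $\mathbb V$ is cyclically symmetric, so Lemma 3 can be applied in each mode in turn. By eq. (2), there is an integer $b=b(K)$ such that

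$$h_t(n)\le2^{btr2^t}\binom{bn+q_t}{q_t}h_{t-1}(bn),\qquad q_t=b2^tr^{K-1},$$

for all $n$ and all $t\ge1$. Choose $t$ with $2^{t-1}<d\le2^t$, pad with zeros, and iterate. The first factors contribute $O(dr\log d)$ to the logarithm.

At depth $u\ge0$ we have $q_{t-u}\le2^{1-u}bn$. Also $\log\binom{M+q}{q}\le q\log(e(1+M/q))$, and the right side increases with $q$. So the binomial factors contribute at most

$$\sum_{u\ge0}2^{1-u}bn\log\big(e(1+(2b)^u)\big)=O(n).$$

Finally, $\log h_0(b^tn)=\log(b^tn+1)=O(n)$. ∎

### 3.3 Connections and differences with existing works

- **Overlapped and latent norms.** The bounds of refs. [1, 3, 12] average or minimize over the orientations. In Lemma 2 their effects multiply. The first bound in eq. (3) is an operator analogue of the bound on the number of cycles in a graph with a given number of edges [13].
- **Low Tucker rank.** Nearly optimal robust estimators exist for this smaller class under incoherence and signal strength conditions [14]. However, a tensor with a full superdiagonal Fourier transform lies in $\mathbb L^{\rm t}(1)$, while all its matricizations have rank $d$. For it, Tucker bounds are trivial, and the rank bound from square unfolding [15] is at least $d^{1+K/2}$.
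- **Spectral methods.** Our projections are a slice-wise analogue of the higher-order SVD [16]. The advantage of estimating only the short side of a wide matrix is familiar from tensor SVD [17].
- **Algebraic sets.** The general covering bounds of ref. [18] contain a logarithm of the ambient dimension. Hilbert functions avoid that loss here.

## 4 Robust tensor decomposition via joint low-rankness

### 4.1 Observation model

As in ref. [1], we observe

$$\mathcal Y=\mathcal L^*+\mathcal S^*+\mathcal E,\qquad\|\mathcal L^*\|_{l_\infty}\le\alpha,\qquad\|\mathcal S^*\|_{l_0}\le s.$$

The tensors $\mathcal L^*$ and $\mathcal S^*$ are deterministic, and $\mathcal E$ has i.i.d. $N(0,\sigma^2)$ entries with $\sigma>0$. Nothing is assumed about singular values or singular vectors. The error of an estimator is

$$\mathfrak E=\|\hat{\mathcal L}-\mathcal L^*\|_{\rm F}^2+\|\hat{\mathcal S}-\mathcal S^*\|_{\rm F}^2.$$

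### 4.2 Proposed RTD estimators

Let $\mathscr P_k(r,m)\subset\mathscr B_k(r,m)$ consist of the operators whose blocks are orthogonal projectors with ranks summing to exactly $m$.

**Algorithm 1** Cyclic slice projection

**Require:** $\mathcal Y$, $\sigma$, $\alpha$.

1. Put $\tau=\alpha+2\sigma\sqrt{\log D}$. Clip the entries of $\mathcal Y$ to $[-\tau,\tau]$ to obtain $\mathcal Y^{\rm c}$. Set $\hat{\mathcal S}=\mathcal Y-\mathcal Y^{\rm c}$.
2. Draw $\mathcal E'$ with fresh i.i.d. $N(0,\sigma^2)$ entries. Put $\mathcal Y^\pm=\mathcal Y^{\rm c}\pm\mathcal E'$.
3. For each $k$ and each pair $\bar r\le r$ in the grid $\{\min(2^u,d_k):u=0,1,\dots\}$, find $\hat P_k\in\mathscr P_k(r,\bar rd_{k+1})$ maximizing $\|\hat P_k\mathfrak F\mathcal Y^+\|_{\rm F}$.
4. For all choices of these pairs, form the candidates $\operatorname{Re}\mathfrak F^{-1}\hat P_1\cdots\hat P_K\mathfrak F\mathcal Y^+$ and $\operatorname{Re}\mathfrak F^{-1}\hat P_k\mathfrak F\mathcal Y^+$, $k\in[K]$.
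5. Let $\hat{\mathcal L}$ be the candidate closest to $\mathcal Y^-$ in Frobenius norm.

Steps 2 and 5 are the usual splitting of a Gaussian observation for model selection [19].

**Constrained least squares.** In the cubical case, for $\bullet\in\{{\rm t},{\rm a}\}$, define

$$\Theta^\bullet=\{(\mathcal L,\mathcal S):\mathcal L\in\mathbb L^\bullet(r),\ \|\mathcal L\|_{l_\infty}\le\alpha,\ \|\mathcal S\|_{l_0}\le s\}.$$

The second estimator solves

$$\min_{(\mathcal L,\mathcal S)\in\Theta^\bullet}\|\mathcal Y-\mathcal L-\mathcal S\|_{\rm F}^2.\tag{6}$$

## 5 Statistical performance

### 5.1 Non-asymptotic bounds

Let the integers $1\le\bar r_k\le r_k\le d_k$ be upper bounds on the average rank and the tubal rank of $\mathcal L^*$ in orientation $k$. Put

$$m_k=\bar r_kd_{k+1},\qquad H_k=m_kd_k+\log D,\qquad\Gamma_k=H_k+\sqrt{H_km_kd_{\backslash k}},$$

and let $V$ be as in eq. (3).

**Theorem 1.** With probability at least $1-C/D$, Algorithm 1 satisfies

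$$\mathfrak E\le C\sigma^2\min\Big\{\min_km_k(d_k+d_{\backslash k}),\ V+\sum_k\Gamma_k\Big\}+Cs(\alpha^2+\sigma^2\log D).$$

In particular, for a cubical tensor with $\bar r_k=\bar r$ and $r_k=r$,

$$\mathfrak E\le C\sigma^2\Big(\bar rd^{(K+1)/2}+\min\{(\bar rd)^{K/2},\,dr^{K-1}\}\Big)+Cs(\alpha^2+\sigma^2\log D).\tag{7}$$

**Remark 1.** Let $r_k$ be the tubal ranks of $\mathcal L^*\ne0$, and put $\tilde d_k=\sqrt{d_{k+1}}(\sqrt{d_k}+\sqrt{d_{\backslash k}})$. Theorems 3 and 4 of ref. [1] bound $\mathfrak E$ with the same outlier term and with the low-rank terms

$$\frac{\sigma^2}{K^4}\Big(\sum_k\frac{\tilde d_k}{w_k}\Big)^2\Big(\sum_kw_k\sqrt{r_k}\Big)^2\quad\text{and}\quad\sigma^2\Big(\max_k\frac{\tilde d_k}{v_k}\Big)^2\min_kv_k^2r_k.$$

For all weights, both are at least $K^{-4}\sigma^2\min_kr_k\tilde d_k^2$. Since $m_k(d_k+d_{\backslash k})\le r_k\tilde d_k^2$, Theorem 1 is never worse in order. For bounded ranks it replaces $d^3$ by $d^{5/2}$ when $K=4$, and $d^4$ by $d^3$ when $K=5$.

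The remaining results concern cubical tensors, with $r\in[d]$ and $0\le s\le D$. We read $s\log(eD/s)$ as 0 when $s=0$.

**Theorem 2.** Let $\bullet\in\{{\rm t},{\rm a}\}$ and $(\mathcal L^*,\mathcal S^*)\in\Theta^\bullet$. For every $t>0$, with probability at least $1-2e^{-t}$, every solution of Problem (6) satisfies

$$\mathfrak E\le C\sigma^2\big(N^\bullet+s\log(eD/s)+t\big)+C\alpha^2s.$$

### 5.2 Lower bounds

**Theorem 3.** For $d\ge d_0(K)$ and $\bullet\in\{{\rm t},{\rm a}\}$, every estimator satisfies

$$\sup_{\Theta^\bullet}\mathbb E\,\mathfrak E\ge c\Big(\min\Big\{\sigma^2N^\bullet,\frac{\alpha^2D}{\log D}\Big\}+\sigma^2s\log\frac{eD}{s}+\alpha^2s\Big).$$

**Remark 2.** Suppose $\alpha^2D\ge\sigma^2N^\bullet\log D$. This holds whenever $\alpha\ge\sigma\sqrt{2\log D}$, because $N^\bullet\le2D$. Integrating the tail in Theorem 2 then gives

$$\inf_{\hat{\mathcal L},\hat{\mathcal S}}\ \sup_{\Theta^\bullet}\mathbb E\,\mathfrak E\asymp\sigma^2N^\bullet+\sigma^2s\log(eD/s)+\alpha^2s.$$

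For $s=0$ the upper bounds do not involve $\alpha$, and the next theorem leaves $\alpha$ unrestricted.

**Theorem 4.** Let $s=0$, $d\ge3$ and $\ell\ge1$. There is a finitely supported prior on $\mathbb L^{\rm t}(r)$ under which every estimator whose entries are polynomials of degree at most $\ell$ in $\mathcal Y$ satisfies

$$\mathbb E\|\hat{\mathcal L}-\mathcal L^*\|_{\rm F}^2\ge c\,\sigma^2rd^{(K+1)/2}(\ell+1)^{-(K+2)}.$$

**Remark 3.** Consider either polynomial-time rate in Table 1. Its second term is necessary for all estimators. Its first term is necessary, up to logarithms, for polynomials of polylogarithmic degree. The low-rank term of Algorithm 1 is minimax optimal on $\mathbb L^{\rm a}(r)$ when $K=3$ or $r^{K-2}\ge d$, and on $\mathbb L^{\rm t}(r)$ when $r^{K-2}\ge d^{(K-1)/2}$.

## 6 Computational complexity

Step 3 of Algorithm 1 has an explicit solution. For each slice $\mathbf M$ of $\mathfrak F\mathcal Y^+$ in orientation $k$, take the $r$ leading eigenvectors of $\mathbf M\mathbf M^*$. Among all these vectors, keep the $\bar rd_{k+1}$ with the largest eigenvalues.

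For cubical tensors, the eigendecompositions cost $O(d^{K+1})$ operations, and so does each of the $O(\log^{2K}d)$ candidates. Up to this logarithmic factor, the total cost equals that of one ADMM iteration in ref. [1].

## 7 Conclusions

Low rank in all orientations is a much stronger constraint than eq. (1) reflects. We determined its statistical value at every order, for both tubal and average rank. For $K\ge4$, a cycle of slice projections achieves a polynomial improvement efficiently. The results are theoretical and have the following limitations.

- **(Computation)** We give no efficient solver for Problem (6). For $K=3$, Algorithm 1 does not lower the exponent in eq. (1). Theorem 4 is evidence that this is unavoidable, but it does not cover all polynomial-time algorithms.
- **(Model)** Theorem 1 uses a known noise level and outliers that do not depend on the noise. We do not estimate the individual latent components considered in ref. [1].

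## Appendix

### A.1 Uniform bounds for slice operators

**Lemma A.1.** Let $\mathscr B_k=\mathscr B_k(r_k,m_k)$, with the quantities of Sect. 5.1. Fix $k$, a tensor $\mathcal X$ and $P\in\mathscr B_k$. Each statement below holds with probability at least $1-1/D$.

(a) $\|B_1\cdots B_K\mathcal Z\|_{\rm F}^2\le C(V+\sum_lH_l)$ for all $B_1\in\mathscr B_1,\dots,B_K\in\mathscr B_K$.

(b) $|\langle B\mathcal Z,\mathcal Z\rangle-\mathbb E\langle B\mathcal Z,\mathcal Z\rangle|\le C\Gamma_k$ for all $B\in\mathscr B_k$.

(c) $|\langle(B-P)\mathcal X,\mathcal Z\rangle|\le C\sqrt{H_k}\,\|(B-P)\mathcal X\|_{\rm F}$ for all $B\in\mathscr B_k$.

*Proof.* There are at most $2^{m_k+d_{k+1}}\le4^{m_k}$ lists $(\rho_j)$ of block ranks. A block of rank $\rho_j$ equals $\mathbf U\mathbf V^\top$ for two $d_k\times\rho_j$ matrices of spectral norm at most 1. Put $\epsilon=1/(4K)$. Volumetric nets for these factors give an $\epsilon$-net of $\mathscr B_k$ in operator norm, of size at most $e^{Cm_kd_k}$.

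Let $B'$ be the net point for $B$ built from the same list. Block $j$ of $B-B'$ has rank at most $2\rho_j$. Splitting its SVD shows that $B-B'$ is a sum of two elements of $\epsilon\mathscr B_k$. Replace the factors one at a time. By multilinearity, the supremum of $\|B_1\cdots B_K\mathcal Z\|_{\rm F}$ is at most its maximum over the nets plus $2K\epsilon$ times itself. Hence it is at most twice that maximum. The same holds for the supremum in (b).

For fixed operators, $\|B_1\cdots B_K\mathcal Z\|_{\rm F}$ is a 1-Lipschitz function of $\mathcal G$. Its mean is at most $\sqrt V$ by Lemma 2. Gaussian concentration and a union bound prove (a).

For fixed $B$, $\langle B\mathcal Z,\mathcal Z\rangle$ is a quadratic form in $\mathcal G$. Its matrix has spectral norm at most 1 and squared Frobenius norm at most $m_kd_{\backslash k}$. By the Hanson–Wright inequality [20], applied to the real and imaginary parts, its deviation exceeds $C(\sqrt{tm_kd_{\backslash k}}+t)$ with probability at most $4e^{-t}$. Taking $t=CH_k$ and a union bound proves (b).

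The set $\{(B-P)\mathcal X:B\in\mathscr B_k\}$ is covered by $4^{m_k}$ images of $\mathbb C^{2m_kd_k}$ under quadratic maps. By eq. (2), its Hilbert function at $n=\lceil H_k\rceil$ is at most $e^{Cn}$. Lemma 1 proves (c). ∎

### A.2 Proof of Theorem 1

Rounding $\bar r_k$ and $r_k$ up to the grid changes the bound by a constant factor, so assume they lie on it. Rescale so that $2\sigma^2=1$. Let $\Omega$ be the support of $\mathcal S^*$, let $\Pi$ set the entries in $\Omega$ to zero, and put $\beta=2\tau\sqrt s$. Note that $s\le\beta^2$.

*Clipping.* With probability at least $1-4/D$, all entries of $\mathcal E$ and $\mathcal E'$ are at most $2\sigma\sqrt{\log D}$ in modulus. On this event no entry outside $\Omega$ is clipped. On $\Omega$ we have $\hat{\mathcal S}-\mathcal S^*=\mathcal L^*+\mathcal E-\mathcal Y^{\rm c}$, so $\|\hat{\mathcal S}-\mathcal S^*\|_{\rm F}\le\beta$.

It therefore suffices to analyze the procedure that clips only on $\Omega$. For that procedure,

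$$\mathcal Y^\pm=\mathcal L^*+\mathcal R^\pm+\Pi(\mathcal E\pm\mathcal E'),\qquad\mathcal R^\pm=(I-\Pi)(\mathcal Y^{\rm c}-\mathcal L^*\pm\mathcal E').$$

Condition on the entries of $\mathcal E$ and $\mathcal E'$ in $\Omega$. This fixes $\mathcal R^\pm$, and $\|\mathcal R^\pm\|_{\rm F}\le\beta$ except with probability $2/D$. The tensors $\Pi(\mathcal E\pm\mathcal E')$ remain independent copies of $\Pi\mathcal G$. Write

$$\mathfrak F\mathcal Y^+=\mathcal X+\mathcal Z,\qquad\mathcal X=\mathfrak F(\mathcal L^*+\mathcal R^+).$$

*Bias of one projection.* Enlarging the column spaces of the slices gives $P_k\in\mathscr P_k(r_k,m_k)$ that fixes $\mathfrak F\mathcal L^*$. Work on the events of Lemma A.1 for all $k$, with $P=P_k$. Let $\hat P_k$ correspond to the pair $(\bar r_k,r_k)$, and put

$$u_k=\|(I-\hat P_k)\mathcal X\|_{\rm F},\qquad v_k=\|(I-P_k)\mathcal X\|_{\rm F}\le\beta.$$

Expanding $\|\hat P_k(\mathcal X+\mathcal Z)\|_{\rm F}^2\ge\|P_k(\mathcal X+\mathcal Z)\|_{\rm F}^2$ gives

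$$u_k^2-v_k^2\le2|\langle(\hat P_k-P_k)\mathcal X,\mathcal Z\rangle|+\langle(\hat P_k-P_k)\mathcal Z,\mathcal Z\rangle.$$

Every fixed $P\in\mathscr P_k(r_k,m_k)$ is an orthogonal projector of rank $m_kd_{\backslash k}$. Hence

$$\mathbb E\langle P\mathcal Z,\mathcal Z\rangle=\operatorname{tr}(P\mathfrak F\Pi\mathfrak F^*)\in[m_kd_{\backslash k}-s,\ m_kd_{\backslash k}].\tag{8}$$

Also $\|(\hat P_k-P_k)\mathcal X\|_{\rm F}\le u_k+v_k$. Parts (b) and (c) of Lemma A.1 now give $u_k^2-v_k^2\le C\sqrt{H_k}(u_k+v_k)+C\Gamma_k+s$. Therefore

$$u_k^2\le C(\Gamma_k+\beta^2).\tag{9}$$

*Good candidates.* Let $A=\hat P_1\cdots\hat P_K$. Since $I-A=\sum_k\hat P_1\cdots\hat P_{k-1}(I-\hat P_k)$,

$$\|A(\mathcal X+\mathcal Z)-\mathfrak F\mathcal L^*\|_{\rm F}\le\sum_ku_k+\beta+\|A\mathcal Z\|_{\rm F}.$$

By eq. (9) and part (a), the square of the right side is at most $C(V+\sum_k\Gamma_k+\beta^2)$.

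For the candidate that uses $\hat P_k$ alone, eqs. (8) and (9) and part (b) give the bound $C(m_kd_{\backslash k}+\Gamma_k+\beta^2)$. This is at most $C(m_k(d_k+d_{\backslash k})+\beta^2)$, because

$$m_k(d_k+d_{\backslash k})\ge\max_ld_l\ge K^{-1}\log D.$$

Inverting $\mathfrak F$ and taking real parts does not increase these errors. Let $N$ be the minimum in the theorem. Then $N\ge K^{-1}\log D$, and the candidate $\mathcal L'$ closest to $\mathcal L^*$ has error $v=\|\mathcal L'-\mathcal L^*\|_{\rm F}$ with $v^2\le C(N+\beta^2)$.

*Selection.* There are at most $CD^2$ candidates, and they are independent of $\Pi(\mathcal E-\mathcal E')$. With probability at least $1-1/D$, this noise has inner product at most $C\sqrt{\log D}$ with every normalized difference of two candidates. Put $u=\|\hat{\mathcal L}-\mathcal L^*\|_{\rm F}$. Step 5 of the algorithm implies

$$u^2-v^2\le2\langle\mathcal R^-+\Pi(\mathcal E-\mathcal E'),\hat{\mathcal L}-\mathcal L'\rangle\le C(\beta+\sqrt{\log D})(u+v).$$

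Hence $u^2\le C(N+\beta^2)$, which proves the general bound. In the cubical case $\Gamma_k\asymp\bar rd^{(K+1)/2}$, which gives eq. (7). ∎

### A.3 Proof of Theorem 2

Write $\mathcal E=\sigma\mathcal G$, take $\Pi=I$, and put $r'=\min(2r,d)$. Let $W$ and $W'$ be the suprema of $\langle\mathcal G,\cdot\rangle$ over tensors of Frobenius norm at most 1 that lie in $\mathbb L^\bullet(r')$, respectively have at most $2s$ nonzero entries. We first bound their medians.

- For $\bullet={\rm t}$, Lemmas 1 and 4 show that the median of $W^2$ is at most $CN^{\rm t}$.
- For $\bullet={\rm a}$, let $P_k\in\mathscr B_k(d,r'd)$ project onto the column spaces of the slices of $\mathfrak F\mathcal L$. Then $\langle\mathcal L,\mathcal G\rangle=\langle\mathfrak F\mathcal L,P_1\cdots P_K\mathcal Z\rangle$. By Lemma A.1(a), the median of $W^2$ is at most $CN^{\rm a}$.
- For $s\ge1$, the sparse tensors form a union of at most $(eD/s)^{2s}$ subspaces of dimension at most $2s$. By eq. (2) and Lemma 1 with $n=\lceil s\log(eD/s)\rceil$, the median of $W'^2$ is at most $Cs\log(eD/s)$. For $s=0$ we have $W'=0$.

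Both suprema are 1-Lipschitz in $\mathcal G$. So each exceeds its median by more than $\sqrt{2t}$ with probability at most $e^{-t}$.

Put $\Delta=\hat{\mathcal L}-\mathcal L^*\in\mathbb L^\bullet(r')$ and $\Delta'=\hat{\mathcal S}-\mathcal S^*$. Optimality gives $\|\Delta+\Delta'\|_{\rm F}^2\le2\langle\mathcal E,\Delta+\Delta'\rangle$. As in ref. [2], the entry bound gives $|\langle\Delta,\Delta'\rangle|\le2\alpha\sqrt{2s}\|\Delta'\|_{\rm F}$. Thus

$$\mathfrak E\le2\sigma W\|\Delta\|_{\rm F}+2(\sigma W'+2\alpha\sqrt{2s})\|\Delta'\|_{\rm F}.$$

By the Cauchy–Schwarz inequality, $\mathfrak E\le4\sigma^2W^2+8\sigma^2W'^2+64\alpha^2s$. ∎

### A.4 Proof of Theorem 3

It suffices to obtain each of the three terms separately.

*Outlier terms.* Let $s\ge1$. Taking $\mathcal L^*=0$ leaves the estimation of an $s$-sparse Gaussian mean in $\mathbb R^D$. Its minimax risk is at least $c\sigma^2s\log(eD/s)$ [21].

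Next choose a box with sides $d,\dots,d,b,1,\dots,1$ and volume in $[s/2,s]$. Let $\mathcal L$ be $\alpha$ times its indicator. It is an outer product of vectors, so it lies in $\mathbb L^{\rm t}(1)$. The pairs $(0,0)$ and $(\mathcal L,-\mathcal L)$ give the same law of $\mathcal Y$. Hence the risk is at least $c\alpha^2s$, as in ref. [2].

*An embedding.* Put $d'=\lfloor(d-1)/2\rfloor$. For a real tensor $\xi$ indexed by $[d']^K$, define

$$(\iota\xi)(y)=\sqrt{2/D}\,\sum_x\xi_x\cos(2\pi x\cdot y/d),\qquad y\in(\mathbb Z/d\mathbb Z)^K.$$

This is an isometry, and $\mathfrak F\iota\xi$ equals $\xi_x/\sqrt2$ at the frequencies $\pm x$. The two copies use disjoint indices in every mode. So each slice of $\xi$ gives two slices of $\mathfrak F\iota\xi$ of the same rank, and all other slices vanish.

*Priors.* We construct a random $\xi$ with exactly $p$ nonzero entries, which are independent uniform signs given the support. It will satisfy $\iota\xi\in\mathbb L^\bullet(r)$ and

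$$\sup_a\Pr(\|\xi-a\|_{\rm F}^2\le p/16)\le e^{-H},\qquad H\ge cN^\bullet.\tag{10}$$

For a fixed support, the event forces the signs of $a$ to agree with $\xi$ in at least $3p/4$ places. Hoeffding's inequality then allows $H=p/8$. Put $r_0=\min(r,d')$.

- For $\bullet={\rm a}$ and $K\ge4$, use the support $[b]^K$ with $b=\min(d',\lfloor\sqrt{rd/2}\rfloor)$. In each orientation the slice ranks sum to at most $2b^2\le rd$. Here $p\asymp(rd)^{K/2}\asymp N^{\rm a}$.
- For $\bullet={\rm a}$ and $K=3$, use $[r_0]\times[d']^2$. The slice ranks sum to at most $2r_0d'\le rd$. Here $p\asymp rd^2\asymp N^{\rm a}$.
- For $\bullet={\rm t}$, use $\lfloor d'/r_0\rfloor$ disjoint diagonal cubes of side $r_0$. Here $p\asymp dr^{K-1}$.

The last choice suffices unless $dr\log d>dr^{K-1}$, in which case $r<\log d$. In that case put $g=\lfloor d'/r\rfloor$, which is at least $\sqrt d$ for large $d$. Form an $r\times r$ block matrix of independent uniform $g\times g$ permutation matrices. Let the support consist of the points $(i,j,\dots,j)$ for which entry $(i,j)$ is 1. Every slice has at most $r$ nonzero entries, and $p=r^2g\asymp dr$.

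Any $n$ given points lie in this support with probability at most $(e/g)^n$, because $g!/(g-u)!\ge(g/e)^u$ for $0\le u\le g$. On the event in eq. (10), the set $\{x:|a_x|>1/2\}$ differs from the support in at most $p/4$ points. It therefore has at most $2p$ points, of which at least $p/2$ lie in the support. The probability is at most $4^p(e/g)^{p/2}\le e^{-cdr\log d}$. This proves eq. (10) in all cases.

*Fano's inequality.* Put $\mathcal L^*=\delta\iota\xi$ and $\mathcal S^*=0$, where

$$\delta^2p=\min\{\sigma^2H/4,\ \alpha^2D/(4\log(4D))\}.$$

By Hoeffding's inequality, $\Pr(\|\mathcal L^*\|_{l_\infty}>\alpha)\le2De^{-\alpha^2D/(4\delta^2p)}\le1/2$. Condition the prior on the complementary event. This at most doubles the probability in eq. (10). The mutual information of $\xi$ and $\mathcal Y$ is at most $\delta^2p/(2\sigma^2)\le H/8$.

The generalized Fano inequality [22] bounds the probability of estimating within a given radius by $(\text{information}+\log2)/\log(1/\pi)$, where $\pi$ is the largest prior mass of a ball of that radius. Hence

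$$\Pr\big(\|\hat{\mathcal L}-\mathcal L^*\|_{\rm F}^2\le\delta^2p/16\big)\le\frac{H/8+\log2}{H-\log2}\le\frac12$$

for large $d$. The risk is therefore at least $\delta^2p/32$. ∎

### A.5 Proof of Theorem 4

We use Fact 1.1 and Theorem 2.2 of Schramm and Wein [23], in their cumulant form. Suppose a bounded random vector $\theta$ is observed in independent standard Gaussian noise. Then every polynomial $f$ of degree at most $\ell$ in the observation satisfies

$$\mathbb E(f-\theta_{x^0})^2\ge\mathbb E\theta_{x^0}^2-\sum_{t=0}^{\ell}\frac1{t!}\sum_{x^1,\dots,x^t}\kappa(\theta_{x^0},\dots,\theta_{x^t})^2,\tag{11}$$

where $\kappa$ is the joint cumulant.

Our prior has about $\sqrt d$ hidden classes, a scale that also appears in the graphon bounds of Luo and Gao [24]. Put $q=\lceil\sqrt d\rceil$ and $\lambda^2=\frac13(\ell+1)^{-(K+2)}$. Give each vertex $(k,i)\in[K]\times[d']$ an independent uniform sign and an independent uniform label in $[q]$. View $x\in[d']^K$ as the hyperedge $\{(k,x_k):k\in[K]\}$. Let $\xi_x$ be the product of its signs if all its labels agree, and 0 otherwise.

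Every slice of $\xi$ has rank at most 1. Let $\theta$ be $\lambda$ times the sum of $r$ independent copies of $\xi$, and put $\mathcal L^*=\sigma\iota\theta\in\mathbb L^{\rm t}(r)$. Then $\mathbb E\theta_x=0$ and $\mathbb E\theta_x^2=r\lambda^2q^{1-K}$.

The part of $\mathcal Y$ orthogonal to the range of $\iota$ is independent noise. Averaging an estimator over this part and projecting onto the range increases neither its degree nor its risk. So eq. (11) applies with the observation $\iota^*\mathcal Y/\sigma$.

By independence of the copies,

$$\kappa(\theta_{x^0},\dots,\theta_{x^t})=r\lambda^{t+1}\kappa(\xi_{x^0},\dots,\xi_{x^t}).$$

This vanishes for $t=0$ and whenever the hyperedges form a disconnected hypergraph. Suppose they form a connected one with $v$ vertices. Expand the cumulant as

$$\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\mathbb E\prod_{u\in B}\xi_{x^u},$$

where $\pi$ runs over partitions of $\{0,\dots,t\}$. A block with $v_B$ vertices and $c_B$ components has moment at most $q^{-(v_B-c_B)}$ in modulus. Spanning forests of the blocks together connect all $v$ vertices, so $\sum_B(v_B-c_B)\ge v-1$. Also $\sum_\pi(|\pi|-1)!\le(t+1)^t$, since the sum counts ordered partitions with the block of 0 first. Therefore

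$$|\kappa(\xi_{x^0},\dots,\xi_{x^t})|\le(t+1)^tq^{1-v}.$$

Fix $x^0$. Each of the $Kt$ remaining coordinates is either new or repeats the same coordinate of an earlier hyperedge. This gives at most $(t+1)^{Kt}$ patterns. A pattern with $v$ vertices has at most $d^{v-K}\le q^{2(v-K)}$ realizations. The subtracted sum in eq. (11) is thus at most

$$r^2\lambda^2q^{2-2K}\sum_{t=1}^{\ell}\big(\lambda^2(t+1)^{K+2}\big)^t\le\tfrac12r^2\lambda^2q^{2-2K}\le\tfrac12\mathbb E\theta_{x^0}^2.$$

The last step uses $r\le d\le q^{K-1}$. Summing over $x^0$, the risk is at least $\frac12\sigma^2(d')^Kr\lambda^2q^{1-K}$, which is the claimed bound. ∎
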